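# Adam Creates the Heterogeneity It Exploits: Privileged Bases and Outlier Features in Transformer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of why Adam outperforms SGD on Transformers assume that gradients and Hessians are heterogeneous along the coordinate axes. Yet the residual stream can be rotated without changing the model, so the architecture does not favor these axes. Experiments suggest that Adam itself singles them out. We prove this for a well-specified model that has reached a minimizer, in the limit of small learning rate. For analytic Transformers of any depth and almost every starting point, Adam with an arbitrarily small $\ell_2$ penalty converges to what we call a stable basis. We then determine the structure of all stable bases at width $d$. A shared direction whose gradient variance exceeds a well-conditioned background by a factor much larger than $d^{2/3}$ is concentrated on a single coordinate, producing an outlier feature. The exponent $2/3$ is optimal. If the gradient covariances share a common shape up to constant factors, a stable basis is as good for Adam as the eigenbasis, up to a factor independent of $d$. The basis left by SGD is within a constant factor of the worst one. In a final attention layer with squared loss, Adam computes the singular value decomposition of every head.

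## 1 Introduction

Transformers are usually trained with Adam (Kingma & Ba, 2015), and a leading explanation is heterogeneity. Zhang et al. (2024) found that Hessian spectra differ widely between parameter blocks. Tomihari & Sato (2026) added the variation of gradient norms, derived complexity bounds in which the two effects favor sign-based methods, and asked where the heterogeneity comes from.

Adam benefits only from heterogeneity that is aligned with its coordinates, and randomly rotating the parameter space degrades it (Xie et al., 2025; Maes et al., 2024). This leaves a gap in the explanation. A Transformer with gain-free RMS normalization is invariant under rotations of its residual stream, and so is its Gaussian initialization. Nothing in the architecture or the data distinguishes one coordinate of the stream, or *channel*, from another direction. Nevertheless, trained models have a few channels with extremely large activations (Kovaleva et al., 2021; Dettmers et al., 2022). Elhage et al. (2023) provisionally attributed these *outlier features* to Adam's coordinate-wise normalization. To our knowledge, this hypothesis has not been proved.

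In this study, we show that one mechanism produces both outlier features and axis-aligned heterogeneity. After the model has converged, gradient noise makes Adam drift among parameters that compute the same function. The drift rotates the residual stream until its anisotropy lies along the axes. Table 1 places this result among earlier ones.

**Table 1:** Studies of axis-aligned structure.

| Paper | Treatment of axis alignment | Outlier features |
|---|---|---|
| Zhang et al. (2024); Tomihari & Sato (2026) | Measured, then assumed | – |
| Jiang et al. (2024); Xie et al. (2025); Tao et al. (2026) | Assumed in the bounds | – |
| Elhage et al. (2023); He et al. (2024) | Traced to Adam experimentally | Observed |
| **This study** | Derived from Adam's updates | Proved, with a sharp threshold |

We make three contributions.

- We show that Adam converges to a stable basis, without assuming any regularity of the set of minimizers (Theorem 4.6). Rotation-equivariant optimizers keep a uniformly random basis (Proposition 4.5).
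- We prove that every stable basis concentrates strong shared directions on a few channels, and we find the optimal threshold (Theorem 4.7 and Proposition 4.8).
- We prove that stable bases are heterogeneous whenever the gradients are nearly low-rank, and nearly optimal for Adam when the covariances share a shape (Theorem 4.9). In final attention heads they diagonalize the Hessian blocks exactly, so that sign-based fine-tuning converges at a rate independent of the condition number (Theorem 5.2 and Corollary 5.3).

## 2 Related work

**Heterogeneity and the Adam–SGD gap.** Jiang et al. (2024) and Tao et al. (2026) separate coordinate-wise methods from SGD using lower bounds. In the latter work, the stochastic term for SignSGD is smaller by the factor $P\|\sigma\|_2^2/\|\sigma\|_1^2$, where $\sigma\in\mathbb R^P$ lists the noise levels of the coordinates. These results take the basis as given.

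**Symmetry and outlier features.** He et al. (2024) found that non-diagonal preconditioners suppress outlier features. Singh (2026) studies how Adam's solution depends on the initial basis, and Sareen et al. (2026) point out that rotational symmetry can help diagonal preconditioners. SOAP (Vyas et al., 2025) and ARO (Gong et al., 2026) introduce rotations deliberately. We determine which bases unmodified Adam selects.

**Drift along minimizers.** The slow drift of SGD was analyzed by Blanc et al. (2020) and by Li et al. (2022), who build on Katzenberger (1991). The closest work to ours is Li et al. (2025). They derive the slow dynamics of Adam near an assumed manifold of minimizers and identify $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ as its implicit regularizer under label noise. The regularizer used below is theirs, and Theorem 4.6(ii) is a variant of their limit theorem. We add that the manifold assumption holds almost everywhere and that the flow converges. Our main contribution is the description of its limit points under the symmetries of Transformers.

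## 3 Preliminaries

### 3.1 Notation and setup

**Vectors and matrices.** The standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or operator norm. For an orthogonal projector $\Pi$, we write $\Pi^\perp=I-\Pi$.

**Model and training.** Inputs $x$ are drawn from a distribution with finite support, such as the contexts of bounded length over a finite vocabulary. The model is $f(x;\theta)\in\mathbb R^n$ with $\theta\in\mathbb R^P$. We use the cross-entropy loss or the squared loss $\frac12\|f-y\|^2$. The expected loss is $L$, its Hessian is $H$, and $\widehat L_t$ is the loss on a fresh mini-batch of $B$ independent examples.

### 3.2 Optimization algorithms

**Adam.** Starting from $m_0=v_0=0$, Adam performs the coordinate-wise updates

$$g_t=\nabla\widehat L_t(\theta_t)+\eta\lambda\theta_t,\qquad m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,$$

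$$\theta_{t+1}=\theta_t-\eta\,\frac{\widehat m_{t+1}}{\sqrt{\widehat v_{t+1}+\epsilon}},\qquad \widehat m_t=\frac{m_t}{1-\beta_1^t},\qquad \widehat v_t=\frac{v_t}{1-\beta_2^t}.$$

The term $\eta\lambda\theta_t$ is an optional $\ell_2$ penalty. We fix $\beta_1\in[0,1)$, $\epsilon>0$, $\lambda\ge0$ and $B$. We let $\eta\to0$ with $1-\beta_2=\eta^\gamma$ for a fixed $\gamma\in(3/2,2)$.

**Equivariant optimizers.** An optimizer is *equivariant* if rotating the initial residual stream rotates all iterates in the same way. Examples are SGD with any schedule, momentum and norm clipping, and Muon applied to every matrix.

## 4 Main results

We first state the assumptions and the measures of heterogeneity (Sections 4.1 and 4.2). We then show that Adam selects a stable basis (Section 4.3) and describe such bases (Sections 4.4 and 4.5). Proofs are in Appendix A.

### 4.1 Setting and assumptions

**Assumption 4.1 (Analytic model).** For every $x$, the map $\theta\mapsto f(x;\theta)$ is real analytic.

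**Assumption 4.2 (Converged, well-specified model).** Labels are generated by a parameter $\theta_0$. For cross-entropy, $y\sim\operatorname{softmax}f(x;\theta_0)$. For the squared loss, $y=f(x;\theta_0)+\xi$, with independent $\xi$ uniform on $\{\pm1\}^n$. Adam starts at $\theta_0$.

We write $\Gamma$ for the set of global minimizers of $L$. On $\Gamma$, the mini-batch gradient has mean zero and covariance $H/B$. Thus gradient and Hessian heterogeneity coincide in this setting.

**Assumption 4.3 (Rotational symmetry).** The parameter splits as $\theta=(W,\theta')$ with $W=(w_1,\dots,w_N)\in\mathbb R^{d\times N}$. For every orthogonal $Q$, the parameter $Q\theta:=(QW,\theta')$ computes the same function as $\theta$.

Assumptions 4.1 and 4.3 hold for Transformers of any depth with softmax attention, GELU or SwiGLU layers, and the normalization $h\mapsto h/\sqrt{\|h\|^2/d+\epsilon_0}$, where $\epsilon_0>0$. The normalization may be placed before or after the residual connection. The $w_j$ are the vectors that read from or write to the residual stream, so $W$ contains every weight matrix.

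### 4.2 Heterogeneity measures and stable points

Let $\sigma_p^2(\theta)=\mathbb E[(\partial_p\widehat L)^2]$, and define

$$R(\theta)=\sum_{p=1}^P\sqrt{\sigma_p^2(\theta)+\epsilon},\qquad \mathcal E(\theta)=R(\theta)+\lambda\|\theta\|^2 .$$

Up to $\epsilon$, $R$ equals $\|\sigma\|_1$. Rotations preserve $\|\sigma\|_2$, so a rotation that lowers $R$ increases the factor $P\|\sigma\|_2^2/\|\sigma\|_1^2$ of Section 2.

For each weight vector, put

$$M_j=\mathbb E\big[\nabla_{w_j}\widehat L\,\nabla_{w_j}\widehat L^{\top}\big]+\epsilon I_d,\qquad a_{ji}=(M_j)_{ii}.$$

Adam divides the update of entry $i$ of $w_j$ by an estimate of $\sqrt{a_{ji}}$. Replacing $\theta$ by $Q\theta$ replaces $M_j$ by $QM_jQ^\top$ and leaves the gradients in $\theta'$ unchanged. Hence the only part of $\mathcal E$ that depends on the basis is $R_W=\sum_{j,i}\sqrt{a_{ji}}$. By the Cauchy–Schwarz inequality, in every basis,

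$$R_{\rm full}:=\sum_j\operatorname{tr}M_j^{1/2}\ \le\ R_W\ \le\ R_{\rm flat}:=\sum_j\sqrt{d\operatorname{tr}M_j}.$$

The lower end is what Adam would obtain if every $w_j$ could use its own eigenbasis. The upper end corresponds to identical channels. Their ratio can approach $\sqrt d$. We also use the heterogeneity ratio $\mathcal H=\max_{j,i,k}a_{ji}/a_{jk}$.

**Definition 4.4 (Stable point).** A point $\zeta\in\Gamma$ is *stable* if, along every smooth curve in $\Gamma$ through $\zeta$, the function $\mathcal E$ has zero first derivative and nonnegative second derivative at $\zeta$. We then call the coordinate basis of the residual stream a *stable basis*.

### 4.3 Adam selects a stable basis

We begin with the baseline.

**Proposition 4.5 (Equivariant optimizers).** Under Assumption 4.3, run an equivariant optimizer from a rotation-invariant initial distribution. Each iterate $\theta_t$ has the same law as $Q\theta_t$, where $Q$ is an independent Haar rotation. For any fixed $\theta$, the rotated parameter $Q\theta$ has the following properties.

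1. $\mathbb E R_W\ge R_{\rm flat}/\sqrt3$.
2. For any fixed projector $\Pi$ of rank $r$, $\max_i\|Q\Pi Q^\top e_i\|^2=O((r+\log d)/d)$ with probability $1-o(1)$ as $d\to\infty$.
3. If $\min_j\operatorname{tr}M_j/\|M_j\|\gg\log(dN)$, then $\mathcal H\to1$ in probability.

To describe Adam, let the columns of $T_\zeta$ be a basis of the tangent space of $\Gamma$ at $\zeta$, and put

$$\mathcal G(\zeta,S)=T_\zeta(T_\zeta^\top S^{-1}T_\zeta)^{-1}T_\zeta^\top,\qquad S(\zeta)=\operatorname{diag}\big((\sigma_p^2(\zeta)+\epsilon)^{-1/2}\big).$$

**Theorem 4.6 (Dynamics).** Under Assumptions 4.1 and 4.2, the following hold for Lebesgue-almost every $\theta_0$.

(i) $\Gamma$ is a closed analytic submanifold of $\mathbb R^P$, and its tangent space at each point is $\ker H$.

(ii) Let $\zeta(\tau)$ solve

$$\dot\zeta=-\tfrac12\,\mathcal G(\zeta,S(\zeta))\,\nabla\mathcal E(\zeta),\qquad \zeta(0)=\theta_0. \tag{1}$$

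If the solution exists on $[0,T]$, then $\max_{t\le T/\eta^2}\|\theta_t-\zeta(\eta^2t)\|\to0$ in probability as $\eta\to0$.

(iii) If the solution is bounded, it exists for all time and converges to a stable point. It is always bounded when $\lambda>0$.

We say that Adam *converges* to this stable point, meaning that we take $\eta\to0$ first and then $T\to\infty$.

### 4.4 Outlier features

The gradient of a vector that reads from the residual stream is a linear combination of hidden states. A direction that is large in the hidden states, such as their mean, is therefore a natural source of a direction that is large in many $M_j$.

**Theorem 4.7 (Outlier features).** Under Assumption 4.3, consider a stable point and a subspace $U\subset\mathbb R^d$ of dimension $r$ with projector $\Pi$. Suppose that there are numbers $\mu_j>0$, $K\ge1$, $s>0$ and $p\in(0,1]$ such that:

- (a) for every $j$, $M_j\succeq\mu_jI$, and $q^\top M_jq\le K\mu_j$ for all unit vectors $q\perp U$;
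- (b) $q^\top M_jq\ge s\mu_j$ for all unit vectors $q\in U$ and all $j$ in a set $J$ with $\sum_{j\in J}\sqrt{\mu_j}\ge p\sum_j\sqrt{\mu_j}$.

Then there is a set $\mathcal O$ of at most $r(r+1)/2$ channels such that

$$\sum_{i\notin\mathcal O}\|\Pi e_i\|^2\le c(K,r,p)\,\frac{d^{2/3}}{s}.$$

**A strong direction becomes a coordinate axis.** Conditions (a) and (b) are invariant under rotation, and the $M_j$ need not commute. If $U$ is spanned by a unit vector $u$ and $s\gg d^{2/3}$, the theorem gives one channel with $u_i^2=1-o(1)$. In every layer, the component of the hidden state along $u$ then lies almost entirely in this same channel. Under an equivariant optimizer, $\max_iu_i^2=O(\log d/d)$.

**Proposition 4.8 (Sharpness).** For all large $d$, there are matrices $M_j$ satisfying (a) and (b) with $K=4$, $p=1$, $s=d^{2/3}/8$ and $U=\operatorname{span}(1,\dots,1)$, for which the coordinate basis is a strict local minimum of $R_W$ over rotations.

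Thus (a) and (b) imply no smaller threshold. We do not claim that this example arises from a Transformer.

### 4.5 Gradient and Hessian heterogeneity

The next theorem needs no spectral gap.

**Theorem 4.9 (Heterogeneity).** Under Assumption 4.3, every stable point satisfies the following.

(i) If a projector $\Pi$ of rank $r$ satisfies $\operatorname{tr}(\Pi^\perp M_j)\le\delta\operatorname{tr}M_j$ for all $j$, then

$$\mathcal H\ge\frac1{6(\delta+r/d)}.$$

(ii) Suppose that, for some $C\succeq0$, $K\ge1$ and $\alpha_j,\mu_j\ge0$,

$$\alpha_jC+\mu_jI\preceq M_j\preceq K(\alpha_jC+\mu_jI)\quad\text{for all }j. \tag{2}$$

Then $R_W\le1400\,K^{5/2}R_{\rm full}$.

(iii) If (2) holds with $K=1$, then every $M_j$ is diagonal and $R_W=R_{\rm full}$.

**Adam nearly matches the eigenbasis without computing it.** Condition (2) is an approximate Kronecker condition with an isotropic term, and it is rotation invariant. For example, let $C$ have eigenvalues $k^{-2}$, and let the $\mu_j$ be negligible. A random basis has $R_W/R_{\rm full}$ of order $\sqrt d/\log d$ in expectation. In every stable basis this ratio is bounded independently of $d$.

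## 5 Case studies

The conditions of Section 4 concern the limit point. We now give two models in which the conclusions follow from the architecture and the starting point alone. Both use the squared loss.

### 5.1 Tied embeddings

Consider the zero-layer Transformer $f(x;W)=W^\top w_x$, with $x$ uniform on $N$ tokens.

**Corollary 5.1.** Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\frac2{NB}W_0W_0^\top+\epsilon I$. For almost every $W_0$, Adam converges to a rotation of $W_0$ with $R_W\le8000\,R_{\rm full}$. If $\nu_2\le K\nu_d$, the leading principal direction $u$ of the limiting embeddings satisfies

$$\max_iu_i^2\ge1-c(K)\,d^{2/3}\,\nu_d/\nu_1 .$$

If the embeddings have a common mean as large as their isotropic variation, and $\epsilon$ is small, then $\nu_1/\nu_d$ is of order $d$. Adam moves all but an $O(d^{-1/3})$ fraction of the leading direction into one channel.

### 5.2 Attention heads

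Let the model end in a multi-head attention layer:

$$f(x;\theta)=\sum_hW_O^hW_V^h\,\bar x_h(x;\theta')+f_0(x;\theta').$$

Here $\bar x_h$ is the softmax-weighted average of the token states. The parameter $\theta'$ contains the queries, the keys and all earlier layers. Fix a head, drop its index, and put

$$\Xi=\mathbb E[\bar x\bar x^\top],\qquad C_V=W_V\Xi W_V^\top,\qquad C_O=W_O^\top W_O .$$

The Hessian block of each row of $W_O$ is $C_V$, and that of column $l$ of $W_V$ is $\Xi_{ll}C_O$.

**Theorem 5.2 (Adam computes the SVD of each head).** Let $\lambda=0$. At every stable point, $C_V$ and $C_O$ are diagonal in every head with $\Xi\ne0$. The channels of the head therefore give a singular value decomposition of $W_OW_V\Xi^{1/2}$, with squared singular values $(C_V)_{ii}(C_O)_{ii}$. If $\theta'$ is frozen and every head has $\Xi\succ0$, Adam converges to such a point from almost every start.

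**Corollary 5.3 (Fine-tuning).** Take parameters sufficiently close to such a stable point with $C_V\succ0$. Fine-tune $W_O$ on arbitrary new targets using full gradients. Let $W_O^*$ be the minimizer, and let $D\ge\|W_O-W_O^*\|_{\max}$ initially. Sign descent with step sizes $\frac D4(\frac34)^t$ satisfies

$$\|W_{O,t}-W_O^*\|_{\max}\le D\,(3/4)^t .$$

In every orthonormal basis, gradient descent with a constant step has worst-case contraction factor at least $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $C_V$. So pre-training with Adam supplies the alignment behind a fine-tuning gap of the kind studied by Tomihari & Sato (2026).

## 6 Conclusion

We proved that Adam turns basis-independent anisotropy into heterogeneity across channels. This gives a common origin for outlier features and for axis-aligned structure that analyses of Adam assume.

The results have limits. They concern a converged, well-specified model, with $\eta\to0$ and $\beta_2\to1$ at fixed width. They do not cover decoupled weight decay or learned per-channel gains, and they explain differences between channels rather than between layers. We have run no experiments, and the constants $K$, $s$ and $p$ in large language models remain to be measured.

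## A Proof

### A.1 Proof intuition

Near $\Gamma$, Adam fluctuates with covariance proportional to its preconditioner. These fluctuations interact with the third derivative of the loss and produce a drift that lowers $R$.

Rotations preserve each sum $\sum_ia_{ji}$. Since the square root is concave, lowering $R$ means making the $a_{ji}$ unequal. The difficulty is that $R_W$ can have local minima that are not global. We control all of them by testing stability along commutators $\Pi Z-Z\Pi$ with $Z$ diagonal. Such a rotation rescales the strong component of each channel while barely disturbing the rest.

### A.2 Technical lemmas

Write $\langle x,y\rangle_j=x^\top M_jy$, and let $\|\cdot\|_j$ be the corresponding norm.

**Lemma A.1.** At a stable point, all skew-symmetric $X,Y$ satisfy $\sum_j\Delta_j\ge0$, where

$$\Delta_j=\sum_i a_{ji}^{-1/2}\Big(\|Xe_i\|_j^2-\frac{\langle Xe_i,e_i\rangle_j^2}{a_{ji}}+\langle(X^2+Y)e_i,e_i\rangle_j\Big). \tag{3}$$

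*Proof.* Let $Q(t)=\exp(tX+t^2Y/2)$. The curve $Q(t)^\top\zeta$ lies in $\Gamma$, and along it $a_{ji}(t)=\|Q(t)e_i\|_j^2$. At $t=0$ we have $a'_{ji}=2\langle Xe_i,e_i\rangle_j$ and $a''_{ji}=2\|Xe_i\|_j^2+2\langle(X^2+Y)e_i,e_i\rangle_j$. Hence $\sum_j\Delta_j$ is the second derivative of $\mathcal E$. ∎

**Lemma A.2.** At a stable point, let $\mathcal I$ be a nonempty set of channels and $\Pi$ a projector of rank $r$ on $\mathbb R^{\mathcal I}$. Let $M_{j,\mathcal I}$ be the principal submatrix, with largest and smallest diagonal entries $\overline a_j$ and $\underline a_j$. Then

$$\sum_j\sum_{i\in\mathcal I}\sqrt{a_{ji}}\le6\sum_j\frac{\operatorname{tr}(\Pi^\perp M_{j,\mathcal I})+r\,\overline a_j}{\sqrt{\underline a_j}}.$$

*Proof.* Work in $\mathbb R^{\mathcal I}$. Apply Lemma A.1 with $Y=0$ and $X=\Pi Z-Z\Pi$, where $Z=\operatorname{diag}(z_i)$ has independent uniform signs. Channels outside $\mathcal I$ contribute zero.

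The first two terms in the parentheses of (3) sum to $\min_c\|Xe_i-ce_i\|_j^2$. Since $Xe_i-z_ie_i=-z_i\Pi^\perp e_i-Z\Pi e_i$, their expectation is at most

$$2\|\Pi^\perp e_i\|_j^2+2\sum_k\Pi_{ki}^2a_{jk}\le2\|\Pi^\perp e_i\|_j^2+2\Pi_{ii}\overline a_j .$$

Let $D=\operatorname{diag}(\Pi_{ii})=\mathbb E[Z\Pi Z]$. Then $\mathbb EX^2=\Pi D+D\Pi-\Pi-D$, so

$$\mathbb EX^2e_i=-e_i+(1-\Pi_{ii})\Pi^\perp e_i+D\Pi e_i .$$

By the Cauchy–Schwarz inequality and $xy\le x^2/4+y^2$,

$$\mathbb E\langle X^2e_i,e_i\rangle_j\le-\tfrac12a_{ji}+\|\Pi^\perp e_i\|_j^2+\|D\Pi e_i\|_j^2 .$$

Finally, $\sum_i\|\Pi^\perp e_i\|_j^2=\operatorname{tr}(\Pi^\perp M_{j,\mathcal I})$ and $\sum_i\|D\Pi e_i\|_j^2\le\operatorname{tr}(DM_{j,\mathcal I}D)\le r\overline a_j$. Substituting these bounds into $\mathbb E\sum_j\Delta_j\ge0$ gives the claim. ∎

### A.3 Proof of Proposition 4.5

Equivariance carries the invariance of the initial law to every iterate. Each $q=Q^\top e_i$ is uniform on the sphere. The variable $V=(q^\top Mq)^{1/2}$ has $\mathbb EV^2=\operatorname{tr}M/d$ and

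$$\mathbb EV^4=\frac{(\operatorname{tr}M)^2+2\operatorname{tr}M^2}{d(d+2)}\le3(\mathbb EV^2)^2 .$$

Hölder's inequality gives $\mathbb EV\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$, which proves property 1.

For a standard Gaussian vector $g$ and $M\succeq0$,

$$|g^\top Mg-\operatorname{tr}M|\le2\sqrt{t\|M\|\operatorname{tr}M}+2t\|M\|$$

with probability at least $1-2e^{-t}$ (Laurent & Massart, 2000). Write $q=g/\|g\|$ and apply this to $I$, $\Pi$ and the $M_j$. Union bounds with $t=2\log d$ and $t=2\log(dN)$ give properties 2 and 3. ∎

### A.4 Proof of Theorem 4.6

**Proof of (i).** Let $F(\theta)=(f(x;\theta))_x$, with centered logits in the case of cross-entropy. Then $L=\mathcal L\circ F$, where $\mathcal L$ has the unique minimizer $F(\theta_0)$ and a positive definite Hessian there. Therefore $\Gamma=F^{-1}(F(\theta_0))$, and $\ker H=\ker DF$ on $\Gamma$.

Let $r_0$ be the maximal rank of $DF$; the case $r_0=0$ is trivial. By analyticity, the set $\Omega$ where the rank equals $r_0$ is open and has full measure. For a smooth map, the image of the set where the rank is less than $r_0$ has zero $r_0$-dimensional Hausdorff measure (Federer, 1969, Theorem 3.4.3).

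By the constant rank theorem, $F$ is locally on $\Omega$ a projection onto $r_0$ coordinates followed by an embedding. So the preimage in $\Omega$ of that null set has Lebesgue measure zero. Hence $\Gamma\subset\Omega$ for almost every $\theta_0$, and the constant rank theorem gives (i).

At $\zeta\in\Gamma$, every mini-batch gradient lies in the normal space $N_\zeta=\operatorname{range}DF^\top=\operatorname{range}H$.

**Proof of (ii).** Let $\mathcal K$ be the compact set of points of $\Gamma$ within distance $1$ of $\zeta([0,T])$. Mini-batch gradients are bounded near $\mathcal K$. While the iterates remain there, the matrix $S_t=\operatorname{diag}(\widehat v_t+\epsilon)^{-1/2}$, with $\widehat v_0=0$, stays in a compact set of positive diagonal matrices. Moreover,

$$\widehat v_{t+1}-\widehat v_t=\frac{1-\beta_2}{1-\beta_2^{t+1}}\,(g_t^2-\widehat v_t),\qquad \frac{1-\beta_2}{1-\beta_2^{t+1}}\le\delta_t:=\eta^\gamma+\frac1{t+1}.$$

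Thus $S_{t+1}-S_t=O(\delta_t)$. To remove the momentum, put $z_t=\theta_t-\eta\frac{\beta_1}{1-\beta_1}S_tm_t$. Since $\beta_1^t=O(\delta_t)$,

$$z_{t+1}=z_t-\eta S_tg_t+O(\eta\delta_t),\qquad \theta_t=z_t+O(\eta). \tag{4}$$

Let $\pi(z,S)$ be the point of $\Gamma$ nearest to $z$ in the norm defined by $S^{-1}$. Near $\mathcal K$, the map $\pi$ is smooth and has these properties:

- $\pi(\zeta+x,S)=\zeta$ for small $x\in SN_\zeta$;
- $\partial_z\pi(\zeta,S)\,S=\mathcal G(\zeta,S)$;
- $\partial_S\pi(z,S)=O(\operatorname{dist}(z,\Gamma))$, because $\pi(\cdot,S)$ fixes $\Gamma$ for every $S$.

Put $\zeta_t=\pi(z_t,S_t)$ and $x_t=z_t-\zeta_t\in S_tN_{\zeta_t}$. Fix $0<b<\min(1/6,\gamma-3/2)$ and let $\varrho=\eta^{1/2-b}$. Let $t_*$ be the first time that $\zeta_t\notin\mathcal K$ or $\|x_t\|>\varrho$, capped at $\lfloor T/\eta^2\rfloor$. All increments below are for $t<t_*$, and $\mathbb E_t$ conditions on the past.

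Call a sequence *negligible* if each term is the sum of a term $O(\eta\varrho^3+\varrho\delta_t)$ and a martingale difference $O(\eta\varrho)$. By the choice of $b$ and Doob's inequality, its partial sums up to $t_*$ tend to zero uniformly in probability.

*Step 1: the iterates stay near $\Gamma$.* By (i), $V_t=L(z_t)-\min L$ is comparable to both $\|x_t\|^2$ and $\|\nabla L(z_t)\|^2$. Since $\mathbb E_tg_t=\nabla L(z_t)+O(\eta)$, equation (4) and Young's inequality give

$$V_{t+1}\le(1-c\eta)V_t+O(\eta^2+\eta\delta_t^2)+D_t,$$

where $c>0$ and $D_t=O(\eta\varrho)$ is a martingale difference. Unroll this recursion from $V_0=0$. Azuma's inequality and a union bound show that, with probability tending to one,

$$V_t\le O(\eta)+\varrho\sqrt\eta\log(1/\eta)=o(\varrho^2)\quad\text{for all }t\le t_* .$$

On this event, stopping is not caused by $\|x_t\|>\varrho$.

*Step 2: motion along $\Gamma$.* Evaluate $H$, $\nabla^3L$ and $\mathcal G$ at $(\zeta_t,S_t)$. Write $g_t=n_t+\omega_t$, where

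$$n_t=\nabla\widehat L_t(\zeta_t)+H(\theta_t-\zeta_t)\in N_{\zeta_t}.$$

Taylor expansion gives $\omega_t=O(\varrho)$ and $\mathbb E_t\omega_t=\frac12\nabla^3L[x_t,x_t]+\eta\lambda\zeta_t+O(\varrho^3)$. Because $\pi(z_t-\eta S_tn_t,S_t)=\zeta_t$,

$$\zeta_{t+1}-\zeta_t=-\eta\,\partial_z\pi(z_t,S_t)S_t\omega_t+O(\eta^2\varrho+\varrho\delta_t). \tag{5}$$

Therefore

$$\zeta_{t+1}-\zeta_t=-\eta\,\mathcal G\big(\tfrac12\nabla^3L[x_t,x_t]+\eta\lambda\zeta_t\big)+\text{negligible}. \tag{6}$$

*Step 3: averaging the fluctuations.* By (4) and (5),

$$x_{t+1}-x_t=-\eta S_t\big(Hx_t+\nabla\widehat L_t(\zeta_t)\big)+D'_t+O(\eta\varrho^2+\varrho\delta_t),$$

with a martingale difference $D'_t=O(\eta\varrho)$. Let $A(\zeta,S)$ be a smooth symmetric matrix function. It changes by $O(\eta\varrho+\delta_t)$ per step, and $\nabla\widehat L_t(\zeta_t)$ has mean zero and covariance $H/B$. So the increment of $x_t^\top Ax_t$ is

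$$-2\eta\,x_t^\top AS_tHx_t+\frac{\eta^2}B\operatorname{tr}(S_tAS_tH)+\text{negligible}. \tag{7}$$

Given a smooth symmetric $Y(\zeta,S)$, write $\widetilde Y=S^{1/2}YS^{1/2}$, and similarly for $H$ and $A$. Let $\Lambda$ be the projector onto the range of $\widetilde H$. Choose $A$ by

$$\widetilde A=\int_0^\infty e^{-u\widetilde H}\Lambda\widetilde Y\Lambda\, e^{-u\widetilde H}\,du .$$

This is smooth because $H$ has constant rank on $\Gamma$, and it satisfies $\widetilde A\widetilde H+\widetilde H\widetilde A=\Lambda\widetilde Y\Lambda$. Now $S_t^{-1/2}x_t\in\operatorname{range}\widetilde H$ and $x_t^\top Ax_t=O(\varrho^2)$. Summing (7) gives, uniformly in $t\le t_*$ and in probability,

$$\sum_{k<t}\Big(\eta\,x_k^\top Yx_k-\frac{\eta^2}{2B}\operatorname{tr}(\Lambda\widetilde Y)\Big)\to0. \tag{8}$$

Take $Y=\partial_wH$ with the tangent vector $w=\mathcal Ge_p$. Then $x^\top Yx$ is coordinate $p$ of $\mathcal G\nabla^3L[x,x]$. For tangent vector fields $q,q'$, differentiating $Hq'=0$ along $w$ gives $q^\top Yq'=0$. Hence $\operatorname{tr}(\Lambda\widetilde Y)=\operatorname{tr}(SY)$. Equations (6) and (8) yield

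$$\zeta_t=\theta_0-\eta^2\sum_{k<t}\mathcal G(\zeta_k,S_k)\Big(\frac1{4B}\sum_p(S_k)_{pp}\nabla H_{pp}(\zeta_k)+\lambda\zeta_k\Big)+o(1). \tag{9}$$

*Step 4: the preconditioner.* For $t\ge\eta^{-\gamma}$, $\widehat v_t$ is an average of past $g_k^2$, with weights $O(\eta^\gamma)$ and mean lag $O(\eta^{-\gamma})$. We have $\mathbb E_kg_k^2=\sigma^2(\zeta_k)+O(\varrho)$. By (9), $\|\zeta_t-\zeta_k\|=O(\eta^2(t-k))+o(1)$.

Azuma's inequality and $\gamma<2$ therefore give $S_t=S(\zeta_t)+o(1)$, uniformly for $\eta^{-\gamma}\le t\le t_*$. The earlier steps contribute $O(\eta^{2-\gamma})$ to (9).

Since $\sigma_p^2=H_{pp}/B$ on $\Gamma$, equation (9) is now the Euler scheme for (1), up to a uniform $o(1)$ error. Grönwall's inequality gives $\max_{t\le t_*}\|\zeta_t-\zeta(\eta^2t)\|\to0$. Together with Step 1, this shows that $t_*=\lfloor T/\eta^2\rfloor$ with probability tending to one, and proves (ii).

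**Proof of (iii).** Equation (1) is the gradient flow of $\mathcal E/2$ on $\Gamma$ in the metric induced by $S(\zeta)^{-1}$. Thus $\mathcal E$ does not increase, and the trajectory is bounded if $\lambda>0$. Since $\Gamma$ is closed, a bounded trajectory is precompact in $\Gamma$ and exists for all time. A precompact gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984).

It remains to exclude unstable critical points, which we do as in Lee et al. (2019). At such a point the linearized flow has a positive eigenvalue. By the center-stable manifold theorem (Shub, 1987), the point has a neighborhood in which all trajectories that never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover the unstable critical points. The flow maps at integer times are local diffeomorphisms, so the starting points that converge to an unstable point form a null subset of $\Gamma$.

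This holds on every fiber of $F$ contained in $\Omega$. The flows on these fibers come from one smooth vector field on $\Omega$, so the exceptional set is measurable. Fubini's theorem in constant-rank charts shows that it is null in $\mathbb R^P$. ∎

### A.5 Proof of Theorem 4.7

**The test rotation.** For $Z=\operatorname{diag}(z)$, the condition $\Pi Z\Pi=0$ consists of at most $r(r+1)/2$ linear equations. Choose a vertex $z$ of the nonempty polytope $\{z\in[-1,1]^d:\Pi Z\Pi=0\}$. The set $\mathcal O=\{i:|z_i|<1\}$ then has at most $r(r+1)/2$ elements. Put

$$X=\Pi Z-Z\Pi,\qquad Y=\Pi^\perp Z^2\Pi-\Pi Z^2\Pi^\perp .$$

Then $X^2+Y=-\Pi Z^2+A$, where $A=\Pi^\perp Z^2\Pi-Z\Pi Z$. Both $Z\Pi$ and $A$ have range in $U^\perp$ and nuclear norm at most $2r$.

**One weight vector.** Fix $j$ and rescale so that $\mu_j=1$. In this step, norms and inner products are those of $M_j$, we write $a_i=a_{ji}$, and constants depend only on $K$ and $r$. Define

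$$y_i=\Pi e_i,\qquad n_i=\Pi^\perp e_i,\qquad b_i=Z\Pi e_i,\qquad b_i'=Ae_i,\qquad \ell_i=\|y_i\|^2 .$$

Then $Xe_i=z_iy_i-b_i$ and $(X^2+Y)e_i=-z_i^2y_i+b_i'$. By (a), $a_i\ge1$ and $|\sqrt{a_i}-\sqrt{\ell_i}|\le\sqrt K$. So $a_i$ is comparable to $1+\ell_i$.

Let $\bar n_i$ be the $M_j$-orthogonal projection of $n_i$ onto $U$. The linear map $e_i\mapsto\bar n_i$ has rank at most $r$. Its norm, from the Euclidean norm to the $M_j$-norm, is at most $\sqrt K$. Using (a) also for $b_i$ and $b_i'$, we see that

$$\rho_i:=\|\bar n_i\|+\|b_i\|+\|b_i'\|\quad\text{satisfies}\quad\sum_i\rho_i^2=O(1).$$

In the first and third terms of (3), the large contributions $\pm z_i^2\ell_i$ cancel:

$$\|Xe_i\|^2+\langle(X^2+Y)e_i,e_i\rangle=\langle y_i,\,b_i'-2z_ib_i-z_i^2\bar n_i\rangle+\|b_i\|^2+\langle n_i,b_i'\rangle .$$

The first term on the right is at most $2\rho_i\sqrt{\ell_i}$. The numbers $\langle n_i,b_i'\rangle$ are the diagonal entries of $\Pi^\perp M_j\Pi^\perp A$, so their absolute values sum to at most $2Kr$.

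For the middle term of (3), we have $\langle Xe_i,e_i\rangle=z_i\ell_i+z_i\langle y_i,\bar n_i\rangle-\langle b_i,e_i\rangle$. This gives

$$\langle Xe_i,e_i\rangle^2\ge\tfrac12z_i^2\ell_i^2-O(\rho_i^2a_i).$$

Let $h(\ell)=\ell^2/(1+\ell)^{3/2}$ and $G_j=\sum_{i\notin\mathcal O}h(\ell_i)$. Combining the estimates,

$$\Delta_j\le O(1)+O(1)\sum_i\rho_i\sqrt{\frac{\ell_i}{1+\ell_i}}-c\,G_j$$

for some $c>0$. Since $\ell/(1+\ell)\le\min(1,\sqrt{h(\ell)})$, two applications of the Cauchy–Schwarz inequality bound the middle sum by $O(1+(dG_j)^{1/4})$. Young's inequality then gives

$$\Delta_j\le O(d^{1/3})-\tfrac c2\,G_j .$$

**Summing over weight vectors.** Undoing the rescaling multiplies $\Delta_j$ by $\sqrt{\mu_j}$. Lemma A.1 yields $\sum_j\sqrt{\mu_j}\,G_j\le O(d^{1/3})\sum_j\sqrt{\mu_j}$. Hence some $j\in J$ has $G_j=O(d^{1/3}/p)$.

We have $h(\ell)\ge2^{-3/2}\min(\ell^2,\sqrt\ell)$. Treating the indices with $\ell_i\le1$ and $\ell_i>1$ separately, we obtain for this $j$

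$$\sum_{i\notin\mathcal O}\ell_i\le\sqrt{3dG_j}+8G_j^2=O(d^{2/3}/p^2).$$

By (b), $\ell_i\ge s\,e_i^\top\Pi e_i$, which proves the theorem. ∎

### A.6 Proof of Proposition 4.8

Let $u=(1,\dots,1)/\sqrt d$ and $s_0=(d/20)^{2/3}$. For every diagonal sign matrix $Z$, put

$$y=\sqrt{s_0}\,u+Zu,\qquad M_Z=2I+Z+yy^\top .$$

Then $M_Z\succeq I$, and its quadratic form is at most $4$ on unit vectors orthogonal to $u$. Also $u^\top M_Zu\ge(\sqrt{s_0}-1)^2\ge d^{2/3}/8$ for large $d$. So (a) and (b) hold with $\mu_j=1$.

The entry $(M_Z)_{ii}$ depends only on $z_i$. Hence $S:=\operatorname{diag}((M_Z)_{ii}^{-1/2})=c_0I-c_1Z$, where $c_1\to(1-3^{-1/2})/2>1/5$ as $d\to\infty$.

Let $\mathbb E$ average over $Z$, so that $R_W$ is $2^d$ times an average. The matrix $\mathbb E[M_ZS]$ is invariant under permutations of the channels and is therefore symmetric. So the first derivative $\mathbb E\operatorname{tr}(X^\top M_ZS)$ vanishes for all skew $X$.

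We compute the second derivative from (3) with $Y=0$. It has three parts.

- The diagonal part of $M_Z$ contributes $\mathbb E\sum_{i,k}X_{ki}^2S_{ii}(z_k-z_i)=c_1\|X\|_F^2$ to the first and third terms.
- The part $yy^\top$ contributes $\mathbb E[(Xy)^\top SXy-(Xy)^\top XSy]$ to those terms. The multiples of $c_0$ cancel, and $\mathbb E[(Xy)^\top ZXy]=0$ because $X$ has zero diagonal. What remains is $c_1\mathbb E[(Xy)^\top XZy]=c_1\sqrt{s_0}\,(\|Xu\|^2+\|X\|_F^2/d)$.
- The middle term is $-\mathbb E\sum_iS_{ii}^3y_i^2(Xy)_i^2\ge-\frac{4s_0}d\,(s_0\|Xu\|^2+\|X\|_F^2/d)$.

The total is at least

$$\Big(c_1-\frac{4s_0}{d^2}\Big)\|X\|_F^2+\sqrt{s_0}\,\Big(c_1-\frac15\Big)\|Xu\|^2,$$

which is positive for $X\ne0$ and large $d$. ∎

### A.7 Proof of Theorem 4.9

**Proof of (i).** Apply Lemma A.2 to all channels. Its left side is at least $d\sum_j\sqrt{\underline a_j}$. Its right side is at most $6(\delta d+r)\mathcal H\sum_j\sqrt{\underline a_j}$.

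**Proof of (ii).** Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $C$. Put

$$\psi(x)=\sum_j\sqrt{\alpha_jx+\mu_j},\qquad A=\sum_j\sqrt{\alpha_j}.$$

By (2), $\sum_k\psi(\nu_k)\le R_{\rm full}$.

For $x\in2^{\mathbb Z}$, let $\mathcal I_x=\{i:x<C_{ii}\le2x\}$ and $n_x=|\mathcal I_x|$. Suppose $n_x>0$, and put $r_x=\lfloor n_x/(24K)\rfloor$ and $t_j=\alpha_jx+\mu_j$. On $\mathcal I_x$ we have $t_j\le a_{ji}\le2Kt_j$.

Let $\Pi$ project onto the top $r_x$ eigenvectors of the principal submatrix of $C$ on $\mathcal I_x$. By interlacing, its remaining eigenvalues are at most $\nu:=\nu_{r_x+1}$. Lemma A.2 gives

$$n_x\psi(x)\le6Kn_x\sum_j\frac{\alpha_j\nu+\mu_j}{\sqrt{t_j}}+12Kr_x\psi(x).$$

The last term is at most half of the left side. If $\nu\le x$, the sum over $j$ is at most $\psi(\nu)$, so $\psi(x)\le12K\psi(\nu)$. This inequality is trivial if $\nu>x$. Therefore

$$A\sqrt x\le12K\psi(\nu_k)\quad\text{for all }k\le r_x+1 .$$

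Use $n_x\le24K(r_x+1)$, exchange the order of summation, and sum a geometric series in $\sqrt x$:

$$\sum_xn_xA\sqrt x\le24K\sum_k\ \sum_{x:\,n_x>0,\ r_x+1\ge k}A\sqrt x\le288(2+\sqrt2)K^2\sum_k\psi(\nu_k).$$

Finally, $\sum_j\sqrt{a_{ji}}\le\sqrt K\,(A\sqrt{C_{ii}}+\psi(0))$ and $d\psi(0)\le R_{\rm full}$. Hence

$$R_W\le\sqrt K\,\big(288\sqrt2(2+\sqrt2)K^2+1\big)R_{\rm full}\le1400K^{5/2}R_{\rm full}.$$

**Proof of (iii).** The claim is trivial if all $\alpha_j$ vanish. Otherwise $R_W=\sum_i\psi(C_{ii})$ with $\psi''<0$. Suppose $C_{ik}\ne0$ for some $i\ne k$, and rotate the plane $(i,k)$ by the angle $t$.

The first derivative is $\pm2C_{ik}(\psi'(C_{ii})-\psi'(C_{kk}))$, so stability forces $C_{ii}=C_{kk}$. The two diagonal entries then move as $C_{ii}\pm C_{ik}\sin2t$. The second derivative is $8\psi''(C_{ii})C_{ik}^2<0$, which contradicts stability. ∎

### A.8 Proofs for Section 5

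**Proof of Corollary 5.1.** Here $\Gamma=\{W:W^\top W=W_0^\top W_0\}$ is the compact set of rotations of $W_0$. So Theorem 4.6 gives convergence to a stable point.

On $\Gamma$, the gradient of one example with respect to $w_j$ is $-\xi_jw_x-\mathbf 1[x=j]\,W\xi$. Therefore

$$M_j=\frac2{NB}\big(WW^\top+w_jw_j^\top\big)+\epsilon I .$$

Since $w_jw_j^\top\preceq WW^\top$, condition (2) holds with $C=WW^\top$ and $K=2$. Theorem 4.9(ii) gives the first claim. Theorem 4.7 gives the second, with $r=p=1$, $\mu_j=\nu_d$, $s=\nu_1/\nu_d$, and $2K$ in place of $K$. ∎

**Proof of Theorem 5.2.** For invertible $A$, the change $(W_V,W_O)\mapsto(AW_V,W_OA^{-1})$ preserves the function and the gradients of all other parameters. Write $c_i=(C_V)_{ii}$ and $o_i=(C_O)_{ii}$. Along these changes,

$$R=\text{const}+\sum_i\big(\varphi(c_i)+\psi(o_i)\big),\qquad \varphi(x)=n\sqrt{x/B+\epsilon},\qquad \psi(x)=\sum_l\sqrt{x\,\Xi_{ll}/B+\epsilon}.$$

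At $\epsilon=0$ this is the penalty whose global minimum gives the Schatten-$1/2$ quasi-norm (Fan et al., 2019). We need to describe all of its stable points.

Both functions are increasing with negative second derivative, and both $x\varphi'(x)$ and $x\psi'(x)$ are strictly increasing. Differentiating along $A=I+te_ie_k^\top$ gives

$$\varphi'(c_i)(C_V)_{ik}=\psi'(o_k)(C_O)_{ik}\quad\text{for all }i,k. \tag{10}$$

The case $i=k$ shows that $o_i$ is a strictly increasing function of $c_i$. So $\varphi'(c_i)\psi'(o_i)$ is a strictly decreasing function of $c_i$.

Suppose that $(C_V)_{ik}$ or $(C_O)_{ik}$ is nonzero for some $i\ne k$. By (10), both are nonzero. Applying (10) to $(i,k)$ and $(k,i)$ gives $\varphi'(c_i)\psi'(o_i)=\varphi'(c_k)\psi'(o_k)$. Hence $c_i=c_k$ and $o_i=o_k$. Rotating the plane $(i,k)$ now has second derivative

$$8\varphi''(c_i)(C_V)_{ik}^2+8\psi''(o_i)(C_O)_{ik}^2<0,$$

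which contradicts stability. Thus the columns of $W_O$ are orthogonal, and so are the rows of $W_V\Xi^{1/2}$. Normalizing the nonzero ones gives the singular value decomposition.

If $\theta'$ is frozen and every $\Xi\succ0$, then $R\to\infty$ as the trainable parameters grow. So the trajectory is bounded, and Theorem 4.6 applies. ∎

**Proof of Corollary 5.3.** Near the stable point, $\sum_{k\ne i}|(C_V)_{ik}|\le(C_V)_{ii}/4$ for every $i$. The fine-tuning gradient is $(W_O-W_O^*)C_V$.

Suppose that all errors are at most $D_t=D(3/4)^t$ in absolute value. An entry whose error exceeds $D_t/4$ has a gradient of the same sign as its error. A step of size $D_t/4$ leaves this error at most $3D_t/4$. Every other entry has error at most $D_t/2$ after the step. The claim follows by induction. ∎
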